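\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hs}{\mathcal H}
\newcommand{\M}{\mathsf M}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{STEP #1 (#2).}}

\title{The Exact Memory Cost of Higher-Order Equilibrium Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory a one-pass algorithm needs to end within \(T^{-a}\) of the batch maximum likelihood estimator after \(T\) independent observations. Li and Song reach every order \(a\) when the score closes on a finite-dimensional statistic, a condition that excludes Gaussian mixtures. For regular analytic models and arbitrary randomized algorithms, we prove that this \textbf{compressibility is necessary}: \(O(\log T)\) bits always suffice for \(a\le1\), and suffice for some \(a>1\) only if the model is a curved exponential family. For all other models on a bounded sample space we prove an \textbf{exact memory law}, expressed through Kolmogorov widths of the log-likelihood jet. When the density has a nondegenerate complex zero or pole, on a bounded or unbounded sample space, the optimal memory in nats is
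\[
(1+o(1))\,\frac{2^d(a-1)^{d+1}}{d^d\,(d+1)!}\,\frac{(\log T)^{d+1}}{(\log\log T)^d},
\]
where \(d\) is the parameter dimension. This \textbf{universal constant} covers the symmetric two-component Gaussian mixture, logistic regression and Student location. For finite Gaussian location mixtures in \(\R^p\) the memory is \((\log T)^{p+1+o(1)}\), for any fixed number \(k\ge2\) of components.
\end{abstract}

\section{Introduction}

An online estimator can be judged by how closely it reproduces the batch estimator on the same data. Li and Song \cite{LS} formulate this as equilibrium tracking. They write the online output as
\[
\vartheta_T=\hat\theta_T+e_T,
\]
where \(\hat\theta_T\) is the batch equilibrium and \(e_T\) is the lag. With a predictor of order \(m\) and a corrector of order \(\nu\), they obtain a localized lag \(O(T^{-\nu(m+1)})\). Their hierarchy assumes that the batch score can be evaluated from a running statistic of fixed dimension. This holds for latent linear Gaussian models. It fails for Gaussian mixtures, the standard application of EM. Is the assumption needed, and what does higher-order tracking cost without it?

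The answer changes at lag \(1/T\), which is the influence of one observation on \(\hat\theta_T\). To reach lag \(T^{-a}\) with \(a>1\), a tracker must know the total score at \(\hat\theta_T\) to accuracy \(e^{-L}\), where
\begin{equation}\label{eq:L}
L:=(a-1)\log T.
\end{equation}
This includes the contribution of the earliest observations. After \(m\) observations the eventual position of \(\hat\theta_T\) is known only to within \(m^{-1/2}\), so their score must be remembered as a \emph{function} on a ball of that radius. For small \(m\) this is cheap because the sample has few degrees of freedom. For large \(m\) it is cheap because the ball is small. We show that the worst intermediate time, which is at most polylogarithmic in \(T\), determines the memory of the whole computation.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{Necessity of compressibility.} Logarithmic memory attains some order \(a>1\) if and only if it attains all orders, if and only if the score closes on a finite-dimensional statistic (Theorem~\ref{thm:dich}).
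\item \textbf{Exact memory law.} For every incompressible model on a bounded sample space, one variational formula gives the optimal memory at every order \(a>1\), up to a factor \(1+o(1)\) in \(L\) (Theorem~\ref{thm:law}).
\item \textbf{Universal constant.} Every model can be tracked to every order in polylogarithmic memory. The bound is sharp, including its leading constant, under a rank condition checked at one complex point (Theorem~\ref{thm:univ}).
\item \textbf{Latent-variable models.} We obtain the sharp constant for three standard models and the sharp exponent for finite Gaussian location mixtures (Corollaries~\ref{cor:three} and~\ref{cor:mix}).
\end{enumerate}

\paragraph{Scope.}
The model is fixed and analytic, and the horizon \(T\) is known. The resource is the memory carried between observations. The lower bounds allow arbitrary computation and randomization, and hold at every fixed positive success probability. The upper bounds need no local initialization.

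\section{Setup}

Logarithms are natural, and a \emph{body} is a compact convex set with nonempty interior. Constants \(C\) may change from line to line. They may depend on the model and on other fixed quantities, but not on \(T\).

\subsection{Model and batch equilibrium}

Let \(\Y\subset\R^p\) be closed and convex with nonempty interior. Let \(\Theta,\Theta^+\subset\R^d\) be bodies with \(\Theta\subset\operatorname{int}\Theta^+\). For \(\theta\in\Theta^+\), the law \(P_\theta\) has density \(h(y)e^{\ell(\theta,y)}\) on \(\Y\), where \(h\) is continuous and positive. The observations \(Y_1,\dots,Y_T\) are i.i.d.\ from \(P_\theta\) for an unknown \(\theta\in\Theta\). Put
\[
s:=\nabla_\theta\ell,\qquad \ell_\alpha:=\partial_\theta^\alpha\ell/\alpha!,\qquad F_T(u):=\sum_{t\le T}s(u,Y_t).
\]
The batch equilibrium \(\hat\theta_T\) is a measurable maximizer of the likelihood over \(\Theta^+\). The following assumptions hold throughout.

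\begin{assumption}[Regularity]\label{as:reg}
The map \(\theta\mapsto P_\theta\) is injective on \(\Theta^+\), and the Fisher information is nonsingular on \(\Theta\).
\end{assumption}

\begin{assumption}[Analyticity and tails]\label{as:an}
The function \(\ell\) is real-analytic near \(\Theta^+\times\Y\). There are a continuous \(A:\Y\to[1,\infty)\) and \(\kappa>0\) such that, for all \(\theta\in\Theta^+\), \(y\in\Y\) and \(|\alpha|\ge1\),
\[
|\ell_\alpha(\theta,y)|\le A(y)^{|\alpha|},\qquad
\|\nabla_y s(\theta,y)\|\le C(1+|y|)^C,\qquad
\E_\theta\bigl[e^{A(Y)^\kappa}+|Y|^\kappa\bigr]\le C.
\]
\end{assumption}

For bounded \(\Y\), the three bounds follow from analyticity.

\subsection{One-pass trackers}

A \emph{tracker with \(N\) states} has a random seed \(\mathsf R\), independent of the data and stored free of charge. From a fixed initial state it computes
\[
W_t=\mathrm{update}_t(W_{t-1},Y_t,\mathsf R)\in\{1,\dots,N\},\qquad
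\vartheta_T=\mathrm{output}(W_T,\mathsf R)\in\R^d.
\]
The maps are arbitrary measurable functions and may depend on \(T\). Fix \(\beta\in(0,1)\). The \emph{tracking memory} \(\M_a(T)\) is the least \(\log N\) for which some tracker satisfies
\begin{equation}\label{eq:success}
\inf_{\theta\in\Theta}P_\theta\bigl(|\vartheta_T-\hat\theta_T|\le T^{-a}\bigr)\ge\beta .
\end{equation}
A fixed number of real registers kept to polynomial precision amounts to memory \(O(\log T)\).

\subsection{Compressibility and jet widths}

\begin{definition}[Compressible model]
The model is \emph{compressible} if the functions \(s(\cdot,y)\), \(y\in\Y\), span a finite-dimensional space, that is, if
\begin{equation}\label{eq:comp}
s(\theta,y)=\sum_{i=1}^k b_i(y)g_i(\theta)\qquad\text{on }\Theta^+\times\Y .
\end{equation}
\end{definition}

The score then closes on the running mean of \(b(Y_t)\). This is the form that the EM-compressibility of \cite{LS} takes for an i.i.d.\ log-likelihood. Integrating in \(\theta\) shows that the compressible models are exactly the (possibly curved) exponential families.

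To measure the failure of \eqref{eq:comp}, let \(B\subset\Y\) have \(A_B:=\sup_BA<\infty\). For \(c\in\Theta\) and \(0<\rho\le1/(8dA_B)\), the \emph{scaled jet}
\[
\phi_{c,\rho}(y):=\bigl(\rho^{|\alpha|}\ell_\alpha(c,y)\bigr)_{|\alpha|\ge1}
\]
maps \(B\) into the Hilbert space \(\Hs\) of square-summable real arrays.

\begin{definition}[Jet widths and memory functional]
For \(j\ge1\), with \(V\) ranging over linear subspaces of \(\Hs\), set
\[
w_j^B(c,\rho):=\inf_{\dim V<j}\ \sup_{y,y'\in B}\dist\bigl(\phi_{c,\rho}(y)-\phi_{c,\rho}(y'),V\bigr).
\]
With \(\log0=-\infty\), define
\begin{align}
R_B(\rho,L)&:=\sup_{c\in\Theta}\ \sum_{j\ge1}\bigl(L+\log w_j^B(c,\rho)\bigr)_+,\notag\\
\Phi_B(L)&:=\sup_{c\in\Theta}\ \sup_{m\ge(8dA_B)^2}\ \sum_{j=1}^m\bigl(L+\log w_j^B(c,m^{-1/2})\bigr)_+ .\label{eq:Phi}
\end{align}
\end{definition}

The \(j\)th summand is the cost of recording a coordinate of size \(w_j\) to accuracy \(e^{-L}\). In \eqref{eq:Phi}, the integer \(m\) sets both the number of coordinates and the radius of uncertainty.

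\subsection{Complex singularities}

\begin{definition}[Singularity of rank \(r\)]\label{def:sing}
Suppose that, for \(\theta\) near some \(c\in\Theta\),
\[
s=\gamma\,\nabla_\theta f/f+g .
\]
Here \(\gamma\ne0\) is constant, \(f\) and \(g\) are holomorphic on \(\mathcal O\times\CC^p\) for a complex neighborhood \(\mathcal O\) of \(c\), and \(f(c,\cdot)\) has no zero in \(\Y\). The model has a \emph{singularity of rank \(r\ge1\)} if, for some \(y_*\in\CC^p\) and some subvector \(\theta'\) of \(r\) coordinates of \(\theta\),
\begin{equation}\label{eq:rank}
f(c,y_*)=0,\qquad
\operatorname{rank}\begin{pmatrix}0&\nabla_yf^{\top}\\ \nabla_{\theta'}f&\nabla_{\theta'}\nabla_y^{\top}f\end{pmatrix}(c,y_*)=r+1 .
\end{equation}
\end{definition}

\section{Method}

The tracker keeps a pilot estimate \(\tilde\theta_t\in\Theta\), computed from the empirical frequencies of finitely many sets (Lemma~\ref{lem:pilot}). It divides the stream at times \(t_0\le t_1\) and uses one register for each part.

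\begin{algorithm}[h]
\caption{Three-register tracker.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE times \(t_0\le t_1\), radius \(\rho\), set \(B\), degree \(K\)
\STATE \emph{Buffer} (\(t\le t_0\)): store \(Y_t\) to polynomial precision. At time \(t_0\), store \(c=\tilde\theta_{t_0}\).
\STATE \emph{Long jet} (\(t_0<t\le t_1\)): accumulate the rounded coordinates of \(\phi_{c,\rho}(Y_t)\) in a basis adapted to the widths \(w_j^B(c,\rho)\).
\STATE \emph{Short jet} (\(t>t_1\)): accumulate the rounded gradient of the degree-\(K\) Taylor polynomial of \(\ell(\cdot,Y_t)\) at \(\tilde\theta_t\).
\STATE Add the three approximate scores to form \(\tilde F\). Output a minimizer of \(|\tilde F|\) over the closed ball of radius \(2T^{-1/3}\) about \(\tilde\theta_T\).
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Achievability]\label{prop:up}
Fix \(a>1\) and \(\delta\in(0,1/10)\). Let \(t_0\le t_1\) and a closed set \(B\subset\Y\) depend on \(T\), and put \(\rho=t_0^{-1/2+\delta}\). Suppose that
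\begin{gather*}
t_0\to\infty,\qquad t_0\le L^{C},\qquad L\le t_1\le\min(T,e^{\delta L}),\\
\rho A_B\to0,\qquad t_1\sup_{\theta\in\Theta} P_\theta(Y\notin B)\to0 .
\end{gather*}
Then
\[
\M_a(T)\le R_B\bigl(\rho,(1+4\delta)L\bigr)+O\bigl(t_0L+L(L/\log t_1)^d\bigr).
\]
\end{proposition}

The rounding rules and the proof are in Appendix~\ref{app:up}.

\section{Theory}

All lower bounds beyond order \(\log T\) come from one converse, proved in Appendix~\ref{app:low}. The three theorems are derived in Appendices~\ref{app:law} and~\ref{app:univ}.

\subsection{A converse for arbitrary trackers}

\begin{proposition}[Converse]\label{prop:low}
Fix \(a>1\) and a body \(B\subset\Y\). Let \(c\in\Theta\) and \(m\to\infty\) depend on \(T\), and write \(w_j=w_j^B(c,m^{-1/2})\). If \(w_m\ge e^{-L}\), then
\[
\M_a(T)\ge\sum_{j=1}^m(L+\log w_j)-o(mL).
\]
\end{proposition}

The proof inspects the state at time \(\lceil m\log m\rceil\). The rest of the stream in effect queries the score of this prefix at one random point. Analyticity forces a tracker that answers the query to know the whole jet of the prefix, up to a bounded list of candidates. A small-ball estimate then counts the states needed.

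\subsection{Necessity of compressibility}

\begin{theorem}[Dichotomy at lag \(1/T\)]\label{thm:dich}
If \(0<a\le1\), or if the model is compressible and \(a>0\), then \(\M_a(T)\asymp\log T\). If the model is not compressible, then \(\M_a(T)/\log T\to\infty\) for every \(a>1\).
\end{theorem}

By Markov's inequality, an \(L^2\) lag of \(O(T^{-2})\) implies \eqref{eq:success} for every \(a<2\). Hence no algorithm with logarithmic memory can extend even the first-order rate of \cite{LS} to an incompressible model.

\subsection{The memory law}

\begin{theorem}[Exact memory law]\label{thm:law}
Let the model be incompressible, and fix \(a>1\) and \(\varepsilon\in(0,1)\). If \(\Y\) is bounded, then for all large \(T\),
\[
\Phi_\Y\bigl((1-\varepsilon)L\bigr)\le\M_a(T)\le\Phi_\Y\bigl((1+\varepsilon)L\bigr).
\]
For arbitrary \(\Y\), the lower bound holds with \(\Phi_B\) for every fixed body \(B\subset\Y\).
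\end{theorem}

Neither bound depends on \(\beta\), so the threshold is the same for success probability \(0.01\) and \(0.99\).

\subsection{The universal constant}

Define
\[
\Psi_d(L):=\frac{L}{(d+1)!}\Bigl(\frac{2L}{d\log L}\Bigr)^d .
\]

\begin{theorem}[Universal constant]\label{thm:univ}
Fix \(a>1\). Every model satisfies \(\M_a(T)\le(1+o(1))\Psi_d(L)\). A model with a singularity of rank \(r\) satisfies \(\M_a(T)\ge(1-o(1))\Psi_r(L)\). In particular, when \(r=d\),
\begin{equation}\label{eq:univ}
\M_a(T)\sim\frac{2^d(a-1)^{d+1}}{d^d\,(d+1)!}\,\frac{(\log T)^{d+1}}{(\log\log T)^d}.
\end{equation}
\end{theorem}

The constant has a simple origin. The worst time is \(m=L^{d+o(1)}\), when each additional jet order loses a factor \(L^{-d/2+o(1)}\). Orders up to \(K=2L/(d\log L)\) therefore matter. They contain about \(K^d/d!\) coefficients, at an average cost of \(L/(d+1)\) each.

\section{Latent-variable specializations}

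Both results of this section are proved in Appendix~\ref{app:ex}.

\begin{corollary}[Sharp constants]\label{cor:three}
Formula \eqref{eq:univ} holds for every \(a>1\) and \(d\ge1\) in:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the mixture \(\frac12\mathcal N(\theta,I_d)+\frac12\mathcal N(-\theta,I_d)\), with \(0\notin\Theta^+\);
\item logistic regression with standard Gaussian covariates in \(\R^d\);
\item the spherical Student location family in \(\R^d\), with any \(\nu>0\) degrees of freedom.
\end{enumerate}
\end{corollary}

For example, tracking the scalar Cauchy location estimator to lag \(T^{-2}\) takes \((1+o(1))(\log T)^2/\log\log T\) nats.

\begin{corollary}[Finite Gaussian mixtures]\label{cor:mix}
Consider \(\sum_{i=1}^k\pi_i\,\mathcal N(\mu_i,I_p)\) with \(k\ge2\) and with unknown means and weights. Suppose that the weights are positive on \(\Theta^+\) and that Assumption~\ref{as:reg} holds. Then, for every \(a>1\),
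\[
(1-o(1))\Psi_p(L)\le\M_a(T)\le CL^{p+1}(\log L)^{k-1}.
\]
\end{corollary}

Although this model has \(kp+k-1\) parameters, the exponent of \(\log T\) is \(p+1\) for every \(k\).

\section{Discussion and limitations}

The excess over \(\log T\) is entirely the cost of making a single pass. With two passes, one can compute \(\tilde\theta_T\) first and then accumulate Taylor polynomials of degree \(\lceil4a\rceil+1\) about it. The estimate in Step~3 of Appendix~\ref{app:up} shows that this reaches lag \(T^{-a}\) with memory \(O(\log T)\) in every model.

The upper bounds hold in probability and do not restrict computation. The asymptotics involve \(\log\log T\) and are not meant as finite-sample predictions. For unbounded \(\Y\) we do not prove the upper bound of Theorem~\ref{thm:law}, and Corollary~\ref{cor:mix} leaves a power of \(\log\log T\) undetermined. Discrete sample spaces and singular Fisher information are not covered.

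\section*{Related Works}

\paragraph{Online estimation and tracking.}
Online EM \cite{CM}, streaming variance reduction \cite{FGKS} and renewable estimation \cite{LuS} match the batch estimator to first order. The tracking formulation and the higher-order rates for compressible models are due to Li and Song \cite{LS}. The need to keep detail over a shrinking window already appears in the one-pass median algorithm of Munro and Paterson \cite{MP}.

\paragraph{Approximate sufficiency.}
The Pitman--Koopman--Darmois theorem characterizes exponential families by exact, regular sufficient statistics of fixed dimension; see \cite{Ko}. Theorem~\ref{thm:dich} is a streaming analogue that asks only for one approximate estimate and assumes no regularity of the summary. Retaining higher derivatives of the log-likelihood goes back to Fisher \cite{Fi}; see also \cite{Mi}. The closest upper bounds are the polynomial summaries of \cite{HAB} and the result of Zhang \cite{Zh} that polylogarithmically many moments determine a nonparametric mixture likelihood to polynomial accuracy. Those results count real numbers and give sufficient conditions. What is new here is the converse, together with a one-pass bound in bits that meets it.

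\paragraph{Memory lower bounds.}
Hayashi and Tan \cite{HT} show that \((\frac d2+o(1))\log T\) nats are necessary and sufficient for offline approximate sufficiency. Wu, Wang and Deng \cite{WWD} separate working memory from output size for Gaussian mean estimation in growing dimension, in a similar finite-state model. Both concern accuracy at the statistical scale or coarser, where the effect studied here does not arise.

\paragraph{Tools.}
The pilot is a preliminary estimator in the style of Le~Cam \cite{LC}. The shape \(L^{d+1}/(\log L)^d\) is familiar from the metric entropy of entire functions \cite{KT}; here it comes from the shrinking confidence ball. Comparing greedy volumes with widths is standard in approximation theory \cite{DPW}. The matrix in \eqref{eq:rank} is that of rotational curvature \cite{PS}, evaluated at a complex point.

\appendix
\renewcommand{\thesection}{\Roman{section}}

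\section{Batch target and pilot}

\begin{lemma}[Batch target]\label{lem:batch}
There are \(r_0,\mu,\Lambda>0\) such that, with \(P_\theta\)-probability \(1-o(1)\) uniformly in \(\theta\in\Theta\), we have \(|\hat\theta_T-\theta|\le T^{-1/3}\) and
\[
\mu T|u-\hat\theta_T|\le|F_T(u)|\le\Lambda T|u-\hat\theta_T|\qquad(|u-\theta|\le r_0).
\]
Moreover, \(\mathrm{KL}(P_\theta\|P_c)\le C|\theta-c|^2\) for \(\theta,c\in\Theta\).
\end{lemma}

\begin{proof}
All moments of \(A(Y)\) are bounded uniformly in \(\theta\). This justifies differentiation under the integral, so \(\E_\theta s(\theta,Y)=0\) and the information identity holds. Taylor's formula gives the divergence bound.

Chebyshev's inequality on a finite net, together with the derivative envelopes, shows that the normalized log-likelihood ratio and its Hessian converge in probability to their means. The convergence is uniform over \(\Theta^+\) and over the true value. The divergence is continuous and positive off the diagonal, so \(\hat\theta_T\) is uniformly consistent. It is therefore interior, and \(F_T(\hat\theta_T)=0\). Nonsingular information gives \(\mu TI\preceq-\nabla F_T\preceq\Lambda TI\) on a ball of fixed radius about \(\theta\), which proves the display. Finally, take \(u=\theta\) and use \(\E_\theta|F_T(\theta)|^2\le CT\).
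\end{proof}

\begin{lemma}[Pilot]\label{lem:pilot}
There are estimators \(\tilde\theta_t\in\Theta\), depending only on the counts of \(Y_1,\dots,Y_t\) in finitely many fixed sets, with the following property. For \(\delta\in(0,1/10)\), the event
\begin{equation}\label{eq:good}
|\tilde\theta_t-\theta|\le\tfrac14t^{-1/2+\delta}\quad\text{and}\quad A(Y_t)\le(3\log t)^{1/\kappa}\qquad\text{for all }t\ge t_0
\end{equation}
has probability tending to one as \(t_0\to\infty\), uniformly in \(\theta\in\Theta\).
\end{lemma}

\begin{proof}
For \(\theta\in\Theta\) and a unit vector \(v\), the set \(E=\{v\cdot s(\theta,\cdot)>0\}\) satisfies \(v\cdot\nabla P_\theta(E)>0\). By compactness, finitely many such sets make \(\Pi(\theta)=(P_\theta(E_i))_i\) an immersion on \(\Theta\). Hence \(|\theta-\theta'|\le C|\Pi(\theta)-\Pi(\theta')|\) for all sufficiently close pairs. The other pairs form a compact set, so by identifiability finitely many more sets extend the inequality to all pairs.

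Let \(\tilde\theta_t\) minimize over \(\Theta\) the distance from \(\Pi(\cdot)\) to the empirical frequencies. By Hoeffding's and Markov's inequalities, \eqref{eq:good} fails at time \(t\) with probability at most \(C\exp(-t^{2\delta}/C)+Ct^{-3}\). This is summable.
\end{proof}

\section{Properties of the jet widths}

Fix \(B\) and \(c\). Write \(w_j=w_j(\rho)=w_j^B(c,\rho)\) and \(\mathcal X_\rho=\{\phi_{c,\rho}(y)-\phi_{c,\rho}(y'):y,y'\in B\}\).

\begin{lemma}\label{lem:w}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The widths are nonincreasing in \(j\) and nondecreasing in \(\rho\). For \(K\ge0\),
\begin{equation}\label{eq:tail}
w_j\le4(dA_B\rho)^{K+1}\qquad\text{if }j\ge\tbinom{K+d}{d}.
\end{equation}
In particular \(w_j<1\), and for \(L\ge1\) only \(O(L^d)\) widths are at least \(e^{-L}\).
\item If \(w_m>0\), every \(m\)-dimensional subspace of \(\Hs\) has an orthonormal basis with \(|\langle x,e_j\rangle|\le2w_j\) for all \(x\in\mathcal X_\rho\). In all cases, any \(m\) elements of \(\mathcal X_\rho\) span a parallelepiped of volume at most \(m^{m/2}\prod_{j\le m}w_j\).
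\item Fix \(B\) and \(\delta\in(0,1/10)\). For all small \(\rho\) and all large \(L\),
\[
R_B(\rho^{1-3\delta},L)\le R_B\bigl(\rho,(1+6\delta)L\bigr).
\]
\item If \(B\) is a body and the model is incompressible, then \(\Phi_B(L)/L\to\infty\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Decreasing \(\rho\) applies a diagonal contraction to \(\mathcal X_\rho\). There are at most \(d^k\) multi-indices of degree \(k\). Hence the part of \(x\in\mathcal X_\rho\) above degree \(K\) has norm at most \(4(dA_B\rho)^{K+1}\). The remaining part has \(\binom{K+d}d-1\) coordinates.

(b) Choose nearly optimal subspaces \(V_j\) with \(\dim V_j<j\). In the given subspace, choose unit vectors \(e_m,e_{m-1},\dots,e_1\) in turn, with \(e_j\) orthogonal to \(V_j\) and to \(e_{j+1},\dots,e_m\). Each choice imposes at most \(m-1\) linear conditions. Then \(|\langle x,e_j\rangle|\le\dist(x,V_j)\). For the volume bound, apply this construction to the span of the given vectors, use Hadamard's inequality, and take the infimum over the \(V_j\).

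(c) Put \(\bar\rho=\rho^{1-3\delta}\). Truncating at degree \(K\) and rescaling gives
\[
w_j(\bar\rho)\le\rho^{-3\delta K}w_j(\rho)+4(dA_B\bar\rho)^{K+1}.
\]
For \(K=\lfloor(L+\log8)/\log(1/(dA_B\bar\rho))\rfloor\), the last term is at most \(e^{-L}/2\). Thus \(w_j(\bar\rho)>e^{-L}\) implies \(w_j(\bar\rho)\le2\rho^{-3\delta K}w_j(\rho)\le e^{6\delta L}w_j(\rho)\), because \(3\delta/(1-3\delta)<5\delta\).

(d) Suppose some width vanishes. By the volume bound, \(\mathcal X_\rho\) spans a finite-dimensional space. By analyticity in \(\theta\), so do the functions \(s(\cdot,y)\), \(y\in B\). Take a basis \(g_i\) of their span and a dual basis made of finite combinations of point evaluations. This gives \eqref{eq:comp} for \(y\in B\), where each \(b_i(y)\) is a fixed linear combination of coordinates of finitely many \(s(\theta_l,y)\). Both sides are analytic in \(y\), so \eqref{eq:comp} holds on \(\Y\), a contradiction. All widths are therefore positive, and \(\liminf\Phi_B(L)/L\ge m\) for every large fixed \(m\).
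\end{proof}

\section{Proof of Proposition~\ref{prop:up}}\label{app:up}

Work on the events of Lemma~\ref{lem:batch} and \eqref{eq:good}. Require also that \(|Y_t|\le T\) for \(t\le t_0\) and that \(Y_t\in B\) for \(t\le t_1\). The intersection has probability \(1-o(1)\), uniformly in \(\theta\). If a register would overflow, the tracker enters an absorbing failure state. The pilot and its saved value \(c\) cost \(O(\log T)\).

Let \(\mathcal D\) be the output ball of Algorithm~\ref{alg}. It contains \(\hat\theta_T\). For large \(T\), its points are within \(\rho/2\) of \(c\) and within \(4t^{-1/3}\) of \(\tilde\theta_t\) for \(t_0\le t\le T\).

\step1{buffer}
Replace \(Y_t\) by a nearest point in a \(T^{-C}\)-net of \(\Y\cap\{|y|\le T\}\). For large \(C\), the bound on \(\nabla_ys\) makes the total score error at most \(e^{-L}/T\). The cost is \(O(t_0\log T)\).

\step2{long jet}
Put \(\eta=e^{-(1+2\delta)L}\), \(\phi=\phi_{c,\rho}\) and \(m=\#\{j:w_j>\eta\}=O(L^d)\). Choose an \(m\)-dimensional subspace within \(2\eta\) of every element of \(\mathcal X_\rho\), with the basis of Lemma~\ref{lem:w}(b). Fix \(y_0\in B\). Round each \(\langle\phi(Y_t)-\phi(y_0),e_j\rangle\) toward zero to a multiple of \(\eta\), and store the sums over \(t\). The \(j\)th sum takes at most \(5t_1w_j/\eta\) values, so the cost is at most \(R_B(\rho,(1+4\delta)L)\).

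The register determines \(\sum_t\phi(Y_t)\) up to an error of norm at most \(t_1(2+\sqrt m)\eta\). An array \(x\in\Hs\) represents the function \(\sum_\alpha x_\alpha((u-c)/\rho)^\alpha\). By Cauchy--Schwarz, its gradient is at most \(C\|x\|/\rho\) on \(|u-c|\le\rho/2\). The score error on \(\mathcal D\) is therefore at most \(L^Ce^{-(1+\delta)L}\).

\step3{short jet}
Take \(K=8+\lceil4L/\log t_1\rceil\), and write \(A_t=A(Y_t)\). On \(\mathcal D\), the gradient of the Taylor remainder at time \(t\) is at most
\[
\sum_{k>K}k(dA_t)^k(4t^{-1/3})^{k-1}\le\sum_{k\ge K}\bigl((8dA_t)^2t^{-1/3}\bigr)^k\le t^{-K/4}.
\]
The last inequality holds by \eqref{eq:good} once \(t\) exceeds a constant. The sum over \(t>t_1\) is at most \(t_1^{1-K/4}\le e^{-L}/t_1\).

Expand each Taylor gradient in monomials about the origin, so that polynomials with different centers can be added. There are \(O(K^d)\) coefficients, each at most \((C\log T)^{CK}\). Round them to multiples of \(e^{-L}T^{-2}C^{-K}\) and store their sums. The total rounding error is at most \(e^{-L}/T\), and the cost is
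\begin{equation}\label{eq:short}
O\bigl(K^d(L+\log T+K\log\log T)\bigr).
\end{equation}
Since \(L\le t_1\le e^{\delta L}\), this is \(O(L(L/\log t_1)^d)\).

\step4{output}
We have shown that \(\epsilon:=\sup_{\mathcal D}|\tilde F-F_T|\le(1/t_1+o(1))e^{-L}\). Since \(|\tilde F(\vartheta_T)|\le|\tilde F(\hat\theta_T)|\le\epsilon\), Lemma~\ref{lem:batch} gives
\begin{equation}\label{eq:out}
|\vartheta_T-\hat\theta_T|\le\frac{2\epsilon}{\mu T}\le\frac2\mu\Bigl(\frac1{t_1}+o(1)\Bigr)T^{-a}.
\end{equation}
This is at most \(T^{-a}\) for large \(T\). \qed

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}

We use two published facts about a real polynomial \(P\) of degree at most \(D\) on \(\R^n\).
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \emph{Remez inequality} \cite{BG}. If a measurable set \(E\) fills a fraction at least \(\lambda>0\) of a body \(Q\), then \(\sup_Q|P|\le\Gamma_n(\lambda)^D\sup_E|P|\). Here \(\Gamma_n(\lambda)=x+\sqrt{x^2-1}\) with \(x=\frac{1+(1-\lambda)^{1/n}}{1-(1-\lambda)^{1/n}}\). In particular, \(\Gamma_n(\lambda)\to1\) as \(\lambda\to1\).
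\item \emph{Tube bound} \cite{Wo}. If \(P\not\equiv0\) and \(D\epsilon\le1\), the points of a fixed ball within distance \(\epsilon\) of \(\{P=0\}\) have volume at most \(CD\epsilon\).
\end{itemize}

Put \(\rho=m^{-1/2}\), \(\phi=\phi_{c,\rho}\) and \(t=\lceil m\log m\rceil\). Lemma~\ref{lem:w}(a) gives \(m=O(L^d)\). Call a prefix \(x=(y_1,\dots,y_t)\) \emph{tame} if \(dA(y_i)\rho\le m^{-1/3}\) for all \(i\). For a tame prefix, define its jet
\[
J(x):=\sum_{i\le t}\phi(y_i)\in\Hs .
\]
By Assumption~\ref{as:an}, a prefix \(X\sim P_c^{\otimes t}\) is tame with probability \(1-o(1)\).

\begin{lemma}[Small balls for the prefix jet]\label{lem:ball}
Fix \(\delta>0\). There is a set \(\mathcal G\) of tame prefixes with \(P_c^{\otimes t}(\mathcal G)\to1\) such that, for large \(T\), all \(v\in\Hs\) and all \(\eta\ge e^{-L}\),
\[
P_c^{\otimes t}\bigl(X\in\mathcal G,\ \|J(X)-v\|\le\eta\bigr)\le\prod_{j=1}^m\frac{e^{2\delta L}\eta}{w_j}.
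\]
\end{lemma}

\begin{proof}
\step1{polynomial approximation}
The function \(\ell\) is holomorphic and bounded on a complex neighborhood of \(\Theta\times B\). For large \(m\), Cauchy's estimates give \(\|\phi\|\le1\) on a fixed complex neighborhood of \(B\), uniformly in \(c\). Cut \(B\) by a fixed fine grid into \(n_0\) bodies, called pieces. On each piece, a Taylor polynomial \(\psi\) of degree \(D=O(L)\) satisfies \(\|\psi-\phi\|\le e^{-2L}\). The coefficients of these polynomials span a subspace of dimension \(N_0\le L^C\). Fix an orthonormal basis of it.

\step2{each sample may add a direction}
Let \(V\subset\Hs\) have dimension \(j-1<m\). By the definition of \(w_j\), there is a unit vector \(e\perp V\) such that \(\langle e,\phi\rangle\) has oscillation at least \(w_j\) on \(B\). Its range is an interval, so its oscillation on some piece is at least \(w_j/n_0\). Since \(w_j\ge e^{-L}\), the oscillation of \(\langle e,\psi\rangle\) there is at least \(w_j/(2n_0)\). Hence some partial derivative \(\langle e,\partial_k\psi\rangle\) reaches \(w_j/C\) in absolute value on that piece.

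Choose a fixed \(\lambda<1\) with \(\Gamma_p(\lambda)^D\le e^{\delta L/2}\). By the Remez inequality, for large \(T\) this derivative exceeds \(e^{-\delta L}w_j\) in absolute value on a fraction at least \(1-\lambda\) of the piece. The density is bounded below on \(B\). Thus there is \(q>0\), independent of \(T\), \(j\) and \(V\), with
\begin{equation}\label{eq:accept}
P_c\Bigl(Y\in B,\ \max_k\dist(\partial_k\psi(Y),V)\ge e^{-\delta L}w_j\Bigr)\ge q .
\end{equation}

Scan the prefix, starting from \(V=\{0\}\) and \(j=1\). Whenever a sample satisfies the event in \eqref{eq:accept}, select it together with a maximizing coordinate \(k\), add \(\partial_k\psi(Y)\) to \(V\), and increase \(j\). The expected number of samples needed for \(m\) selections is at most \(m/q=o(t)\). Let \(\mathcal G\) be the set of tame prefixes on which \(m\) selections occur. Its probability tends to one. On \(\mathcal G\), the selected vectors span a volume of at least
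\[
\mathcal V:=\prod_{j\le m}e^{-\delta L}w_j.
\]
By the Cauchy--Binet formula, their matrix in the fixed basis has an \(m\times m\) minor of absolute value at least \(\mathcal VN_0^{-m/2}\).

\step3{area formula}
There are at most \((tpn_0N_0)^m\le L^{Cm}\) choices of sample indices, coordinates, pieces and minor. Fix one choice. Freeze all other samples and the unchosen coordinates of the chosen samples. The \(m\) chosen basis coordinates of \(\sum_{\text{chosen }i}\psi(y_i)\) form a polynomial map \(H:\R^m\to\R^m\) of degree at most \(D\), whose Jacobian determinant is the chosen minor.

The condition \(\|J-v\|\le\eta\) confines \(H\) to a cube of side \(2(\eta+me^{-2L})\le4\eta\). By B\'ezout's theorem, each value of \(H\) has at most \(D^m\) preimages with nonzero Jacobian. By the area formula, the set on which \(H\) lies in the cube and the minor is at least \(\mathcal VN_0^{-m/2}\) in absolute value has measure at most
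\[
D^m(4\eta)^mN_0^{m/2}/\mathcal V .
\]
The chosen samples lie in \(B\), where their joint density is at most \(C^m\). Integrate over the frozen variables and sum over the choices. The resulting bound is \(L^{Cm}\eta^m/\mathcal V\), and \(L^C\le e^{\delta L}\) for large \(T\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Take a tracker with \(N\) states that satisfies \eqref{eq:success}.

\step1{making the query independent of the prefix}
Put \(\rho'=\rho/\log m\), and draw \(\theta=c+\rho'U\) with \(U\) uniform on \(\Theta-c\). Convexity gives \(\theta\in\Theta\). Fix a seed for which the success probability under this prior is at least \(\beta\). Split the data into the prefix \(X=Y_{1:t}\) and the suffix \(Z=Y_{t+1:T}\), with scores \(F_X\) and \(F_Z\). The output depends only on \((W_t,Z)\). By Lemma~\ref{lem:batch}, the event
\[
\mathcal S:=\bigl\{|\vartheta_T-\theta|\le2T^{-1/3},\quad|F_X(\vartheta_T)+F_Z(\vartheta_T)|\le\Lambda e^{-L}\bigr\}
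\]
has probability at least \(\beta-o(1)\).

Now draw \(X\) from \(P_c^{\otimes t}\) instead, independently of \((U,Z)\). By Pinsker's inequality this changes probabilities by \(O(\sqrt t\,\rho')=o(1)\). Let \(\Q\) be the law of \((U,Z)\), and let \(\mathcal S_x\) be the section of \(\mathcal S\) at \(X=x\). For large \(T\),
\begin{equation}\label{eq:Gp}
\mathcal G':=\{x\in\mathcal G:\Q(\mathcal S_x)\ge\beta/2\}\qquad\text{satisfies}\qquad P_c^{\otimes t}(\mathcal G')\ge\beta/3 .
\end{equation}

\step2{one random query determines the jet}
Put \(K=8+\lceil4L/\log m\rceil\). We claim that if two tame prefixes \(x,x'\) lead to the same state and \(\Q(\mathcal S_x\cap\mathcal S_{x'})\ge\beta^2/8\), then
\begin{equation}\label{eq:eta}
\|J(x)-J(x')\|\le\eta:=(C\log m)^Ke^{-L}=e^{-L+o(L)} .
\end{equation}
The last equality uses \(m\to\infty\) and \(m=O(L^d)\).

Let \(v=J(x)-J(x')\) and \(G(u)=\sum_\alpha v_\alpha(u/\log m)^\alpha\). Then \(\nabla G(u)=\rho'(F_x-F_{x'})(c+\rho'u)\). Tameness gives \(\sum_{|\alpha|=k}|v_\alpha|\le2tm^{-k/3}\). For large \(m\), the terms above degree \(K\) therefore contribute at most \(m^{2-K/4}\le e^{-L}\), both to \(\|v\|\) and to \(\nabla G\) on any fixed bounded set.

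Let \(P\) be a partial derivative of the degree-\(K\) truncation of \(G\). On \(\mathcal S_x\cap\mathcal S_{x'}\), the two prefixes give the same output, say \(c+\rho'u'\). Subtracting the two score conditions cancels \(F_Z\) and leaves
\[
|P(u')|\le\zeta:=(2\Lambda+1)e^{-L},\qquad|u'-U|\le2T^{-1/3}/\rho' .
\]
If \(|P(U)|>\zeta\), the segment from \(U\) to \(u'\) meets the zero set of the nonzero polynomial \(P^2-\zeta^2\). By the tube bound, this has probability \(O(KT^{-1/3}/\rho')=o(1)\). Hence \(|P|\le\zeta\) on a fraction at least \(\beta^2/16\) of \(\Theta-c\). The Remez inequality gives \(|P|\le C^K\zeta\) on all of \(\Theta-c\).

This set lies in a fixed ball and contains a cube of fixed size. Expanding \(P\) in Chebyshev polynomials on that cube bounds its monomial coefficients by \(C^K\zeta\). So \(|v_\alpha|\le(C\log m)^Ke^{-L}\) for \(1\le|\alpha|\le K\), and \eqref{eq:eta} follows after enlarging \(C\).

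\step3{each state serves boundedly many jets}
Suppose \(x_1,\dots,x_k\in\mathcal G'\) share a state and have jets more than \(\eta\) apart. Put \(S=\sum_i\Q(\mathcal S_{x_i})\ge k\beta/2\). By Cauchy--Schwarz and Step~2,
\[
S^2\le S+k^2\beta^2/8\le S+S^2/2 .
\]
Thus \(S\le2\) and \(k\le4/\beta\). It follows that \(J(\mathcal G')\) is covered by at most \(4N/\beta\) balls of radius \(\eta\).

\step4{counting}
By \eqref{eq:Gp} and Lemma~\ref{lem:ball},
\[
\frac\beta3\le\frac{4N}\beta\prod_{j\le m}\frac{e^{2\delta L}\eta}{w_j}.
\]
Hence \(\log N\ge\sum_{j\le m}(L+\log w_j)-2\delta mL-o(mL)\), and \(\delta>0\) is arbitrary.
\end{proof}

\section{Proofs of Theorems~\ref{thm:dich} and~\ref{thm:law}}\label{app:law}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\step1{lower bound}
This step uses incompressibility only through \(\Phi_B(L)/L\to\infty\) (Lemma~\ref{lem:w}(d)). Put \(L_-=(1-\varepsilon)L\), and choose \((c,m)\) within \(1\) of the supremum defining \(\Phi_B(L_-)\). Each summand is at most \(L\), so the number of positive summands tends to infinity. Replace \(m\) by that number. This enlarges the radius, so none of these summands decreases. Now \(w_m\ge e^{-L}\), and Proposition~\ref{prop:low} gives
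\[
\M_a(T)\ge\Phi_B(L_-)-1+\varepsilon mL-o(mL)\ge\Phi_B(L_-).
\]

\step2{upper bound}
Take \(B=\Y\), \(L_1=(1+\varepsilon/2)L\) and \(L_2=(1+\varepsilon)L\). Put \(m=\lceil2\Phi_\Y(L_2)/(\varepsilon L)\rceil\). Then \(m\to\infty\) and \(m=O(L^d)\). The summands in \eqref{eq:Phi} are nonincreasing in \(j\), so for every \(c\),
\[
L_2+\log w_m^\Y(c,m^{-1/2})\le\Phi_\Y(L_2)/m\le L_2-L_1 .
\]
Thus all terms with \(j\ge m\) vanish in \(R_\Y(m^{-1/2},L_1)\). Since \(w_j<1\), we obtain
\[
R_\Y(m^{-1/2},L_1)\le(L_1/L_2)\,\Phi_\Y(L_2).
\]
Apply Proposition~\ref{prop:up} with \(t_0=\lceil m^{1-\delta}\rceil\) and \(t_1=\lfloor e^{\delta L}\rfloor\). Choose \(\delta\) so small that \(t_1\le T\) and \((1+4\delta)(1+6\delta)\le1+\varepsilon/2\). Since \(\rho\le(m^{-1/2})^{1-3\delta}\), Lemma~\ref{lem:w}(c) bounds the main term by \(R_\Y(m^{-1/2},L_1)\). The other terms are \(o(mL)=o(\Phi_\Y(L_2))\). As \(L_1/L_2\) is a constant below one, the total is eventually at most \(\Phi_\Y(L_2)\).
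\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
The last assertion follows from Theorem~\ref{thm:law} and Lemma~\ref{lem:w}(d).

For the logarithmic lower bound, draw \(\theta\) uniformly from \(\Theta\) and fix a seed with success probability at least \(\beta\). With probability at least \(\beta/2\), one of the \(N\) possible outputs is within \(2T^{-\min(a,1/3)}\) of \(\theta\). Hence \(N\ge T^{d\min(a,1/3)}/C\).

For the upper bound when \(a\le1\), it suffices to treat \(a=1\). Run Algorithm~\ref{alg} with \(L=0\), \(K=8\) and \(t_0=t_1\) a large constant, so that the long jet is absent. The good event of Appendix~\ref{app:up} then has probability above \(\beta\). The lag is at most \(1/T\) by \eqref{eq:out}, and the memory is \(O(\log T)\) by \eqref{eq:short}.

If the model is compressible, choose \(g_i\) and \(b_i\) as in the proof of Lemma~\ref{lem:w}(d). The \(g_i\) are bounded and \(|b_i|\le CA\). Store the sums of the \(b_i(Y_t)\), rounding each term to a multiple of \(T^{-a-1}\). With probability \(1-o(1)\), this fits in memory \(O(\log T)\) and gives \(F_T\) up to \(O(T^{-a})\). Decode as in Step~4 of Appendix~\ref{app:up}.
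\end{proof}

\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

The lower bound needs a large determinant at real sample points. We find one near the complex singularity and carry it back to \(\Y\). The following lemma does this with an exponent that is independent of the number of points.

\begin{lemma}[Propagation of smallness]\label{lem:prop}
Let \(\Omega\subset\CC^p\) be open and connected, let \(B\subset\Omega\cap\R^p\) be a body, and let \(E\subset\Omega\) be compact. There are a compact \(E'\subset\Omega\) and \(\varpi\in(0,1)\) such that, for every \(n\) and every holomorphic \(\Delta\) on \(\Omega^n\),
\[
\sup_{E^n}|\Delta|\le\Bigl(\sup_{B^n}|\Delta|\Bigr)^{\varpi}\Bigl(\sup_{(E')^n}|\Delta|\Bigr)^{1-\varpi}.
\]
\end{lemma}

\begin{proof}
Given \(z\in E\), join an interior point of \(B\) to \(z\) by a path in \(\Omega\) parametrized by the segment \([0,\mathrm i]\). Extend it to \([-\mathrm i,\mathrm i]\) by conjugation. Approximate it uniformly by a polynomial, and symmetrize to make the coefficients real. An endpoint error \(e\) is corrected by adding \(\operatorname{Re}e+\zeta\operatorname{Im}e\). This gives a polynomial curve \(\xi_z(\zeta)\) with real coefficients such that
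\[
\xi_z(0)\in\operatorname{int}B,\qquad\xi_z(\mathrm i)=z,\qquad\xi_z([0,\mathrm i])\subset\Omega .
\]
The same affine correction supplies curves for all points near \(z\). By compactness of \(E\), the curves can be chosen so that, for one \(\epsilon>0\), they all map the rectangle
\[
\{|\operatorname{Re}\zeta|\le\epsilon,\ 0\le\operatorname{Im}\zeta\le1+\epsilon\}
\]
into one compact \(E'\subset\Omega\), and map its base into \(B\). Let \(\varpi\) be the harmonic measure of the base at \(\mathrm i\). Apply the two-constants theorem to \(\zeta\mapsto\Delta(\xi_{z_1}(\zeta),\dots,\xi_{z_n}(\zeta))\).
\end{proof}

Assume now a singularity of rank \(r\) at \((c,y_*)\), and fix a body \(B\subset\Y\). Consider the \(n=\binom{K+r}r\) multi-indices of degree at most \(K\) in the coordinates \(\theta'\). Put \(\chi_0=1\), put \(\chi_\alpha=\ell_\alpha(c,\cdot)\) for \(\alpha\ne0\), and define
\[
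\Delta(y_1,\dots,y_n):=\det\bigl(\chi_\alpha(y_i)\bigr)_{i,\alpha}.
\]

\begin{lemma}[Jet determinant]\label{lem:det}
For all \(K\ge1\), we have \(\sup_{B^n}|\Delta|\ge C^{-Kn}\).
\end{lemma}

\begin{proof}
The set \(\Omega=\{y\in\CC^p:f(c,y)\ne0\}\) is connected. By Definition~\ref{def:sing} and Cauchy's estimates, \(\chi_\alpha\) extends holomorphically to \(\Omega\), with \(|\chi_\alpha|\le C^{|\alpha|}\) on each compact subset.

\step1{pole orders give a triangular system}
Condition \eqref{eq:rank} implies \(\nabla_yf\ne0\). So there are holomorphic coordinates \((\tau,z)\in\CC\times\CC^{p-1}\), centered at \(y_*\), with \(\tau=f(c,y)\). Let \(v(z)\) be the value of \(\nabla_{\theta'}f(c,\cdot)\) at \((0,z)\). For \(|\alpha|=k\ge1\), the series of the logarithm shows that \(\tau^k\chi_\alpha\) is holomorphic near \(y_*\), with
\[
(\tau^k\chi_\alpha)(0,z)=\gamma(-1)^{k-1}\frac{(k-1)!}{\alpha!}\,v(z)^\alpha .
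\]
Here \((k-1)!/\alpha!\ge1/k\). Fix a small \(\tau_0<1\), and let \(E=\{|\tau|=\tau_0,\ |z|\le\tau_0\}\subset\Omega\). Let \(\Lambda_{k,z}\chi\) be the mean of \(\tau^k\chi(\tau,z)\) over \(|\tau|=\tau_0\). This functional annihilates \(\chi_\alpha\) for \(|\alpha|<k\) and returns the displayed value for \(|\alpha|=k\). Also \(\Lambda_{0,z}\chi_0=1\).

\step2{the diagonal blocks}
By \eqref{eq:rank}, the map \((\lambda,z)\mapsto\lambda v(z)\) into \(\CC^r\) is a submersion at \((1,0)\). The image of \(\{|\lambda|\le2,\ |z|\le\tau_0\}\) therefore contains a closed polydisc of radius \(\epsilon<1\) whose center \(x^0\) has \(|x^0_r|\ge\epsilon\).

Let \(n_k=\binom{k+r-1}{r-1}\). Draw \(n_k\) independent points \(x_i\) with last coordinate \(x_r^0\), and with the other coordinates uniform on the circles of radius \(\epsilon\) about those of \(x^0\). Translating these other coordinates acts unitriangularly on the monomials, and the translated monomials are orthogonal. Hence
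\[
\E\bigl|\det(x_i^\alpha)_{|\alpha|=k}\bigr|^2\ge n_k!\,\epsilon^{2kn_k}.
\]
Writing \(x_i=\lambda_iv(z_{k,i})\), we obtain points \(z_{k,i}\) with \(|\det(v(z_{k,i})^\alpha)_{|\alpha|=k}|\ge(\epsilon/2)^{kn_k}\).

\step3{return to real samples}
The matrix \((\Lambda_{k,z_{k,i}}\chi_\alpha)\), with \(0\le k\le K\) and \(z_{0,1}=0\), is block triangular. By Steps~1 and~2, its determinant has modulus at least \(C^{-Kn}\). By multilinearity, this determinant is an average of values of \(\Delta\) on \(E^n\), multiplied by weights of modulus at most one. Thus \(\sup_{E^n}|\Delta|\ge C^{-Kn}\). On \((E')^n\) we have \(|\Delta|\le n!\,C^{Kn}\), and \(n\le2^{K+r}\). Lemma~\ref{lem:prop} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
\step1{lower bound}
Take \(K=\lfloor2L/(r\log L)\rfloor\), \(m=n-1\) and \(\rho=m^{-1/2}\). The degrees of the \(n\) multi-indices sum to \(rKn/(r+1)\). Subtracting the last row of \(\Delta\) from the others shows that the \(m\) vectors \(\phi_{c,\rho}(y_i)-\phi_{c,\rho}(y_n)\) have a minor of modulus \(\rho^{rKn/(r+1)}|\Delta|\). By Lemmas~\ref{lem:w}(b) and~\ref{lem:det},
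\[
\sum_{j\le m}\log w_j^B(c,\rho)\ge-\frac{rKn}{r+1}\log\frac1\rho-O(Kn)=-\Bigl(\frac r{r+1}+o(1)\Bigr)nL,
\]
since \(\log(1/\rho)\sim\frac r2\log L\). As \(n\sim K^r/r!\),
\[
\Phi_B(L)\ge(1-o(1))\frac{nL}{r+1}=(1-o(1))\Psi_r(L).
\]
In particular \(\Phi_B(L)/L\to\infty\), so Step~1 of the proof of Theorem~\ref{thm:law} applies. Letting \(\varepsilon\downarrow0\) there gives the lower bound.

\step2{upper bound}
In Proposition~\ref{prop:up}, take
\[
t_0=\lceil L^{d-\delta}\rceil,\qquad t_1=\lceil e^{(\log L)^2}\rceil,\qquad B=\{A\le(3\log t_1)^{1/\kappa}\}.
\]
Its hypotheses hold, and its remainder terms are \(o(\Psi_d(L))\). Put \(L'=(1+4\delta)L\) and
\[
\lambda:=\log\frac1{dA_B\rho}\sim(d-\delta)(\tfrac12-\delta)\log L .
\]
By \eqref{eq:tail},
\[
R_B(\rho,L')\le\sum_{k\ge1}\binom{k+d-1}{d-1}(L'+\log4-k\lambda)_+\sim\frac{(L')^{d+1}}{(d+1)!\,\lambda^d}.
\]
Letting \(\delta\downarrow0\) gives the upper bound. Formula \eqref{eq:univ} follows from \eqref{eq:L}.
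\end{proof}

\section{Proofs for the latent-variable models}\label{app:ex}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
In (i), \(\ell=\log\cosh(\theta\cdot y)-|\theta|^2/2\). The convex set \(\Theta^+\) omits \(0\), so it contains no pair \(\pm\theta\).

In (ii), let \(X\) be the covariate and \(V\in\{\pm1\}\) the label, and put \(Y=VX\). Then \(V\) is a fair sign independent of \(Y\), so the labels can be moved into the seed. The density of \(Y\) has \(\ell=-\log(1+e^{-\theta\cdot y})\), with \(h\) twice the standard Gaussian density.

In both cases \(f=\varphi(\theta\cdot y)\), where \(\varphi\) is entire and \(\varphi'/\varphi\) is bounded on a strip about \(\R\). Cauchy's estimates give Assumption~\ref{as:an} with \(A=C(1+|y|)\). The function \(\varphi\) has a simple zero \(z_*\), equal to \(\mathrm i\pi/2\) in (i) and \(\mathrm i\pi\) in (ii). Choose \(c\ne0\) and \(y_*\) with \(c\cdot y_*=z_*\). The matrix in \eqref{eq:rank} has determinant
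\[
\det\begin{pmatrix}0&\varphi'c^\top\\ \varphi'y_*&\varphi'I+\varphi''y_*c^\top\end{pmatrix}=-\varphi'(z_*)^{d+1}z_*\ne0 .
\]

In (iii), take \(f=\nu+\sum_i(y_i-\theta_i)^2\) and \(\gamma=-(\nu+d)/2\). For small complex \(z\), we have \(f(\theta+z,y)/f(\theta,y)=1+O(|z|)\) uniformly in real \(y\). So Assumption~\ref{as:an} holds with constant \(A\) and \(\kappa<\nu\). At \(y_*=c+(\mathrm i\sqrt\nu,0,\dots,0)\), the determinant is \(2\nu(-2)^d\ne0\).

All three models are identifiable, and no nonzero directional score vanishes identically. Assumption~\ref{as:reg} follows, and Theorem~\ref{thm:univ} applies with \(r=d\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Here \(\ell=\log f\), where \(f=\sum_ie^{g_i}\) and \(g_i=\log\pi_i+\mu_i\cdot y-|\mu_i|^2/2\). The responsibilities at \(c\) are \(\omega_i(y)=e^{g_i(c,y)}/f(c,y)\), and
\begin{equation}\label{eq:resp}
\ell(c+z,y)-\ell(c,y)=\log\Bigl(1+\sum_i\omega_i(y)\bigl(e^{g_i(c+z,y)-g_i(c,y)}-1\bigr)\Bigr).
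\end{equation}
On any set of real or complex \(y\) where the \(\omega_i\) are bounded, Cauchy's estimates applied to \eqref{eq:resp} give \(|\ell_\alpha(c,y)|\le(C(1+|y|))^{|\alpha|}\). In particular, Assumption~\ref{as:an} holds with \(A=C(1+|y|)\).

\step1{lower bound}
Take \(c\in\operatorname{int}\Theta\) and \(\theta'=\mu_1\). The determinant in \eqref{eq:rank} is
\[
-e^{pg_1}\,(y_*-\mu_1)\cdot\nabla_yf .
\]
The means are distinct by Assumption~\ref{as:reg}. Choose a real \(u\) such that the numbers \(\mu_i\cdot u\) are distinct. Then \(\zeta\mapsto f(c,\mu_1+\zeta u)\) is an exponential sum with at least two frequencies. By Hadamard's factorization theorem it has a zero, which is not real.

With the ratios of \(\pi_2,\dots,\pi_k\) held fixed, the equation for a zero reads \(\pi_1/(1-\pi_1)=H(\zeta)\) for a nonconstant entire function \(H\). By the open mapping theorem, an arbitrarily small change of \(\pi_1\) produces a simple zero. At this zero the determinant does not vanish. Theorem~\ref{thm:univ} applies with \(r=p\).

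\step2{cells with bounded responsibilities}
Let \(B\) be the ball of radius \(\bar r\ge2\) about the origin, and fix any \(c\in\Theta\). For a small constant \(\epsilon\), cover \([0,\infty)\) by the intervals \([(1+\epsilon)^n-1,(1+\epsilon)^{n+1}-1]\). Each such interval \(I\) has length \(\epsilon(1+\inf I)\). Divide \(B\) according to an index \(i\) maximizing \(g_i\) and the intervals containing the gaps \(g_i-g_j\). This covers \(B\) by \(O((\log\bar r)^{k-1})\) bodies.

By John's theorem, each body has affine coordinates \(u\) in which it contains the unit ball and lies in the ball of radius \(p\). On the complex polydisc \(|u|_\infty\le2p^2\), a gap with interval \(I\) differs from its value at \(u=0\) by at most \(2p^3\epsilon(1+\inf I)\). If \(\epsilon\) is small in terms of \(p\) and \(k\), there are two cases on this polydisc.
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item If \(\inf I\ge1+2\log(2k)\), then \(|e^{g_j-g_i}|\le1/(2k)\).
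\item Otherwise the gap moves by at most \(1\), so \(e^{g_j-g_i}\) has positive real part and modulus at most \(e\).
\end{itemize}
Thus \(\operatorname{Re}\sum_je^{g_j-g_i}\ge1/2\), and all \(\omega_j\) are bounded by \(2e\) on the polydisc. Also \(|y|\le C\bar r\) there.

\step3{upper bound}
Recall that \(d=kp+k-1>p\). In Proposition~\ref{prop:up}, take \(\delta<\min\{1/10,1/(2d)\}\) and
\[
t_0=\lceil L^p\rceil,\qquad t_1=\lceil\exp(L^{1-p/d})\rceil,\qquad\bar r=2\sqrt{\log t_1}.
\]
Then \(\rho\bar r\to0\), all hypotheses hold, and the remainder terms are \(O(L^{p+1})\). By \eqref{eq:resp} and Step~2, \(\phi_{c,\rho}\) is holomorphic with norm at most one on each polydisc. Its Taylor polynomial of degree \(O(L)\) approximates it to within \(e^{-3L}\) on the corresponding body. The coefficients of all these polynomials span a space of dimension \(O(L^p(\log L)^{k-1})\), so only that many widths exceed \(e^{-2L}\). Hence \(R_B(\rho,2L)=O(L^{p+1}(\log L)^{k-1})\).
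\end{proof}

\end{document}
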